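\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\An}{\mathfrak{A}_n}
\newcommand{\lie}{\mathfrak{g}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ed}{\stackrel{d}{=}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
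\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{How much exchangeability does\\ distribution-free isotonic regression need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soloff, Guntuboyina and Pitman showed that each coordinate of the isotonic fit to exchangeable noise is distributed as an order statistic of the running averages, and deduced an exact formula for the risk at a constant signal. We determine how much permutation symmetry these two results need. The distributional identity needs all of it: a random vector without ties is exchangeable if the identity holds at one interior index after every common transformation of the coordinates. The risk formula needs less. Suppose that $n$ independent standardized errors, with possibly different laws, are arranged by an independent random permutation. The formula holds for all such errors if and only if the law of the permutation agrees with the uniform law on the set of leaf orders of every forest of at most three binary trees. It follows that the alternating group suffices when $n\ge4$, that no other proper subgroup does, and that the least number of permutations needed lies between $n!/2^{\lfloor n/2\rfloor-1}$ and $6\,n!/(n+2)$.
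\end{abstract}

\section{Introduction}\label{sec-intro}

In isotonic regression one observes $Y=\theta^*+\sigma Z$, where $\theta^*\in\R^n$ is non-decreasing and each coordinate of $Z$ is \emph{standardized}, meaning that it has mean zero and variance one. Throughout, $n\ge2$. Write $\Delta(y)=(\Delta_1(y),\dots,\Delta_n(y))$ for the Euclidean projection of $y$ onto the cone of non-decreasing sequences, so that $\Delta(Y)$ is the least squares estimator. At a constant signal its squared error is $\sigma^2L(Z)$ and its total risk is $\sigma^2\delta_n(Z)$, where
\[
L(z):=\|\Delta(z)\|_2^2,\qquad \delta_n(Z):=\EE L(Z).
\]
Quantities of this form also control the risk at piecewise constant and misspecified signals \cite{bellec}.

Let $\bar Z_{(1)}\le\dots\le\bar Z_{(n)}$ be the sorted values of the running averages $(Z_1+\dots+Z_j)/j$. Soloff, Guntuboyina and Pitman \cite[Theorem 2.2 and Corollary 3.3]{sgp} proved that every exchangeable $Z$ satisfies
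\begin{equation}\label{eq-slopes}
\Delta_k(Z)\ed\bar Z_{(k)}
\end{equation}
for each $k$. For standardized coordinates with pairwise correlation $\rho$, they deduced that
\begin{equation}\label{eq-risk}
\delta_n(Z)=\rho n+(1-\rho)H_n,\qquad H_n:=1+\tfrac12+\dots+\tfrac1n .
\end{equation}
Permutation symmetry is the only structural assumption in these results. This paper asks how much of it can be given up, and finds different answers for \eqref{eq-slopes} and \eqref{eq-risk}.

To state them, call a probability distribution $\nu$ on the symmetric group $\Sn$ a \emph{shuffle}, let $\nu_0$ be the uniform shuffle, and put $x_\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$. One may think of $\pi\sim\nu$ as a random assignment of $n$ experimental units, with errors $x_1,\dots,x_n$, to $n$ ordered doses. Theorem~\ref{thm-converse} shows that if \eqref{eq-slopes} holds for $Z=x_\pi$ and all $x$, even at a single index $1<k<n$, then $\nu=\nu_0$. More generally, it characterizes exchangeability among random vectors without ties.

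The answer for \eqref{eq-risk} involves trees. By a \emph{forest} we mean an ordered list of rooted trees, in which every internal node has two children and the leaves are labelled bijectively by $[n]=\{1,\dots,n\}$. Decide at each internal node which child goes on the left, and read the leaves from left to right. For a forest $F$ of $m$ trees this produces a set $\cO(F)$ of $2^{n-m}$ permutations. Say that $\nu$ is \emph{$m$-balanced} if
\[
\nu(\cO(F))=\nu_0(\cO(F))\qquad\text{for every forest $F$ of at most $m$ trees.}
\]
For $m\ge n$ this means $\nu=\nu_0$. Corollary~\ref{cor-risk} states that
\begin{equation}\label{eq-main}
\delta_n(W_\pi)=H_n\ \text{ for all }W\quad\Longleftrightarrow\quad \nu\text{ is $3$-balanced},
\end{equation}
where $W$ is independent of $\pi$ and has independent standardized coordinates, not necessarily identically distributed. It is derived from Theorem~\ref{thm-main}, by which the $r^{\text{th}}$ moment of $L(x_\pi)$ is the same under $\nu$ and $\nu_0$ for all $x$ exactly when $\nu$ is $(2r+1)$-balanced.

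The criterion gives both examples and lower bounds. For $n\ge4$, formula \eqref{eq-risk} holds for all standardized noise that is invariant under \emph{even} permutations, and no other proper subgroup of $\Sn$ has this property. There are also $3$-balanced shuffles supported on a fraction $O(1/n)$ of all permutations. On the other hand, every $3$-balanced shuffle has entropy at least $\log_2n!-n/2$ bits, which is asymptotic to that of the uniform shuffle.

The value $H_n$ for Gaussian noise appears in \cite{almt} and follows from classical results on level probabilities \cite{rwd}. Identity \eqref{eq-slopes} rests on the equivalence principle of Sparre Andersen \cite{andersen}, a close relative of Spitzer's combinatorial lemma \cite{spitzer}. Recent work in this area includes a permutation-averaging identity for valuations of convex hulls \cite{bz} and wall-crossing proofs of distribution-free absorption probabilities \cite{kt}. These arguments assume full permutation symmetry. We know of no earlier converse to \eqref{eq-slopes}, and of no earlier description of the shuffles for which \eqref{eq-risk} holds. The nearest analogue is min-wise independence \cite{broder}, another property of $\nu_0$ that is shared by smaller families. There $4^n$ permutations suffice, whereas \eqref{eq-main} requires $n^{n-o(n)}$.

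Our proof treats permutations as words and uses the factorization of a word along the faces of its convex minorant, which goes back to \cite{spitzer,fs}. As in \cite{kt}, we follow what happens when the data cross a hyperplane. The change is a commutator, as is familiar from the theory of Dynkin elements \cite{am,lno}. The main new step is Lemma~\ref{lem-jordan}, which expresses the span of the resulting conditions through binary trees. Section~\ref{sec-main} proves the two theorems, and Section~\ref{sec-cons} derives \eqref{eq-main}, the classification of groups and the bounds on the number of permutations.

\section{Main Results}\label{sec-main}

Recall that $\Delta_k(z)$ is the slope over $[k-1,k]$ of the greatest convex minorant of the partial sums of $z$, started at zero \cite[Theorem 1.2.1]{rwd}. We begin with the converse to \eqref{eq-slopes}.

\begin{theorem}\label{thm-converse}
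Let $X$ be a random vector in $\R^n$ with almost surely distinct coordinates, and fix $k$ with $1<k<n$. Then $X$ is exchangeable if and only if
\begin{equation}\label{eq-sign}
\PP(\Delta_k(Z)>0)=\PP(\bar Z_{(k)}>0),\qquad Z=(g(X_1),\dots,g(X_n)),
\end{equation}
for every Borel function $g:\R\to\R$ taking finitely many values.
\end{theorem}

\begin{proof}
Exchangeability implies \eqref{eq-sign} by \eqref{eq-slopes}. For the converse, let $M\in\{0,\dots,n\}$ be the last time at which the partial sums of $Z$ are minimal, and let $N$ count the $i\in[n]$ with $Z_1+\dots+Z_i\le0$. As observed in \cite{sgp}, the two events in \eqref{eq-sign} are $\{M<k\}$ and $\{N<k\}$.

Fix disjoint Borel sets $B_1,\dots,B_n$ and put $q(\tau)=\PP(X_i\in B_{\tau(i)}\text{ for all }i)$ for $\tau\in\Sn$. Apply \eqref{eq-sign} to $g=\sum_j\epsilon_j2^j1_{B_j}$, multiply by $\epsilon_1\cdots\epsilon_n$, and sum over $\epsilon\in\{\pm1\}^n$. Any term that does not depend on all $n$ signs cancels. This removes the outcomes in which some $B_j$ contains no coordinate of $X$. On the remaining outcomes $Z_i=\epsilon_{\tau(i)}2^{\tau(i)}$ for a permutation $\tau$, and every sum of coordinates has the sign of its term of largest magnitude.

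The indicator of $\{N<k\}$ therefore cancels unless $\tau$ is the identity. In that case $N$ is the number of minus signs, so the right side of \eqref{eq-sign} contributes
\[
q(\mathrm{id})\sum_{j=0}^{k-1}(-1)^j\binom nj=(-1)^{k-1}\binom{n-1}{k-1}q(\mathrm{id}).
\]
Let $T_j$ be the set of permutations with $\tau(1)>\dots>\tau(j)=1<\dots<\tau(n)$, and let $T_0=\emptyset$. The event $\{M=j\}$ says that all sums of consecutive coordinates ending at $j$ are negative and all those starting at $j+1$ are positive. Its indicator cancels unless $\tau$ decreases on $\{1,\dots,j\}$ and increases on $\{j+1,\dots,n\}$, that is, unless $\tau\in T_j\cup T_{j+1}$. For such $\tau$ exactly one sign vector contributes, with weight $(-1)^j$. The sum over $j<k$ telescopes to $(-1)^{k-1}\sum_{\tau\in T_k}q(\tau)$. Since $|T_k|=\binom{n-1}{k-1}$, and since the sets $B_j$ may be relabelled,
\[
q(\gamma)=\frac1{|T_k|}\sum_{\tau\in T_k}q(\gamma\tau)\qquad\text{for all }\gamma\in\Sn .
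\]
Hence the set of maximizers of $q$ is closed under right multiplication by $T_k$.

We check that $T_k$ generates $\Sn$. Because $1<k<n$, for each $2\le i<n$ some $\tau\in T_k$ places the values $i$ and $i+1$ on opposite sides of position $k$. Exchanging them gives another element of $T_k$. The generated group thus contains all permutations fixing $1$. It also moves $1$, so it is $\Sn$.

It follows that $q$ is constant. Boxes with pairwise disjoint Borel sides are closed under intersection and generate the Borel sets of vectors without ties, so $X$ is exchangeable.
\end{proof}

Taking $X=(\pi(1),\dots,\pi(n))$ shows that $\nu_0$ is the only shuffle for which \eqref{eq-slopes} holds at a given interior index for all $Z=x_\pi$.

\begin{remark}
Neither restriction in Theorem~\ref{thm-converse} can be removed. Identity \eqref{eq-slopes} always holds for $k=1$, and it holds for $k=n$ under invariance by reversal \cite{sgp}. As for ties, if $X\in\{0,1\}^n$ it suffices to consider $Z=\pm X$. Then \eqref{eq-slopes} for all $k$ amounts to $O(n^3)$ linear equations in $2^n$ probabilities. The uniform law is a strictly positive solution, and exchangeable laws span only $n+1$ dimensions, so non-exchangeable solutions exist for large $n$.
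\end{remark}

We turn to the moments of the loss. Let $\cA$ be the real vector space whose basis consists of the words in $\xi_1,\dots,\xi_n$ with no repeated letter, including the empty word $1$. The \emph{support} of a word is the set of indices it uses. The product of two words is their concatenation if their supports are disjoint, and zero otherwise. A shuffle $\nu$ defines a linear functional on $\cA$ that sends $\xi_{\pi(1)}\cdots\xi_{\pi(n)}$ to $\nu(\pi)$ and shorter words to zero.

Write $[a,b]=ab-ba$ and $a\circ b=ab+ba$. Products and brackets of subspaces denote linear spans. Let $p_S$ be the sum of all words with support $S$. We use the following subspaces, each graded by support.
\begin{itemize}
\item $\cV$ is the span of the letters.
\item $\cP$ is the span of the $p_S$, including $p_\emptyset=1$. Since $(\sum_it_i\xi_i)^k=\sum_{|S|=k}p_S\prod_{i\in S}t_i$, it is also the span of all powers of elements of $\cV$.
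\item $\lie$ is the Lie algebra generated by the $p_S$ with $S\ne\emptyset$, and $\lie'=[\lie,\lie]$.
\item $\cJ$ is the smallest subspace that contains $1$ and $\cV$ and is closed under the Jordan product $\circ$. It contains $\cP$.
\end{itemize}
A nonzero iterated $\circ$-product of letters, which we call a \emph{monomial}, is the sum of the leaf orders of a binary tree. Writing $\cJ^m$ for the span of ordinary products of $m$ elements of $\cJ$, we see that
\begin{equation}\label{eq-balanced}
\nu\text{ is $m$-balanced}\quad\Longleftrightarrow\quad\nu=\nu_0\text{ on }\cJ^m .
\end{equation}

\begin{lemma}\label{lem-jordan}
We have $\lie\subseteq\cJ^2$, and for every $r\ge1$,
\[
\cJ^{2r+1}=\cP+\lie'\cP+\dots+(\lie')^r\cP .
\]
\end{lemma}

\begin{proof}
We use three standard identities (see \cite{jacobson}), each of which follows by expansion:
\begin{align}
[a\circ b,c]&=[a,b\circ c]+[b,a\circ c],\label{eq-i1}\\
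[[a,b],c]&=a\circ(b\circ c)-b\circ(a\circ c),\label{eq-i2}\\
[d,a\circ b]&=[d,a]\circ b+a\circ[d,b].\label{eq-i3}
\end{align}
Put $\cD=[\cJ,\cJ]$, $\cN=[\cD,\cJ]$ and $\cK=\cN\circ\cJ$. By \eqref{eq-i1} and induction on the length of a monomial, $\cD=[\cV,\cJ]$. By \eqref{eq-i2}, $\cN\subseteq\cK\subseteq\cJ$, and the Jacobi identity then gives $[\cD,\cD]\subseteq\cD$. Thus $\cJ^2=\cJ+\cD$ is a Lie algebra containing $\cP$. This proves $\lie\subseteq\cJ^2$ and the inclusion $\supseteq$. We prove the other inclusion in four steps.

\emph{Step 1: $\cJ=\cP+\cK$ and $\cK=\cN+\cV\circ\cN$.} By \eqref{eq-i2}, $a\circ(b\circ c)$ is symmetric in $a,b,c\in\cJ$ modulo $\cN$. Hence $\cK$ is an ideal of $(\cJ,\circ)$, and the quotient is commutative and associative. All monomials with support $S$ are therefore congruent modulo $\cK$. Summing one of them over all relabellings of $S$ gives a positive multiple of $p_S$, so $\cJ=\cP+\cK$.

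Next fix $d\in\cD$ and put $\beta(a,c)=a\circ[d,c]$ for $a,c\in\cJ$. Modulo $\cN$, identity \eqref{eq-i3} gives $\beta(a,c)\equiv-\beta(c,a)$. Together with the symmetry just noted, this yields
\begin{align*}
\beta(a\circ b,c)&\equiv-c\circ([d,a]\circ b)-c\circ(a\circ[d,b])\\
&\equiv-\beta(b\circ c,a)-\beta(a\circ c,b)\equiv\beta(a,b\circ c)+\beta(b,a\circ c).
\end{align*}
Induction on the length of the first argument puts every $\beta(a,c)$ in $\cN+\cV\circ\cN$.

\emph{Step 2: $\cD\subseteq[\cP,\cQ]$, where $\cQ=\cP+\cN$.} Let $\lambda$ be a linear functional vanishing on $[\cP,\cQ]$. We must show that it vanishes on $\cD$. For $v\in\cV$ and $a,b,c,d\in\cJ$ define
\[
R_v(a,b,c,d)=\lambda\bigl(\bigl[v,\ [[a,b],c]\circ d\,\bigr]\bigr).
\]
This is antisymmetric in $(a,b)$. It is antisymmetric in $(c,d)$ by \eqref{eq-i3}, since $\lambda$ vanishes on $[v,\cN]$. Its cyclic sum over $(a,b,c)$ is zero by the Jacobi identity. As for a curvature tensor, these three properties imply $R_v(a,b,c,d)=R_v(c,d,a,b)$. Consequently $R_v$ depends on its arguments only through $[a,b]$ and $[c,d]$, and is linear in each of these.

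For $b\in\cN$ we have $[v,b\circ v]=[v^2,b]\in[\cP,\cQ]$. So $R_v$ vanishes when its last argument is $v$, and by the symmetries when any argument is $v$. Polarizing, we find that exchanging the subscript with an argument that lies in $\cV$ changes the sign. Three such exchanges show that swapping any two arguments that lie in $\cV$ also changes the sign.

Let $y,z,u\in\cV$. The three terms in the cyclic sum for $R_v(y,z,u,d)$ are now equal, so each is zero. Since $\cD=[\cV,\cJ]$, we get $R_v(y,z,c,d)=0$ for all $c,d\in\cJ$. In the relation
\[
R_v(y,b,z,d)+R_v(b,z,y,d)+R_v(z,y,b,d)=0
\]
the last term thus vanishes, and the middle term is $-R_v(z,b,y,d)=R_v(y,b,z,d)$. Hence $R_v(y,b,z,d)=0$. Using $\cD=[\cV,\cJ]$ in both pairs of arguments, we conclude that $R_v=0$. So $\lambda$ vanishes on $[\cV,\cK]$, and by Step 1 on $[\cV,\cJ]=\cD$.

\emph{Step 3: $\cD+\cN\subseteq\lie'$.} Step 2 and the Jacobi identity give $\cD\subseteq[\cQ,\cQ]$ and $\cN\subseteq[[\cQ,\cQ],\cJ]\subseteq[\cD,\cQ]$. Brackets with scalars vanish. So every homogeneous element of $\cD+\cN$ is a sum of brackets of elements of $\cP+\cN+\cD$ of positive and strictly smaller length. By induction on length, those elements lie in $\lie$.

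\emph{Step 4.} Let $\cU_r=\sum_{j=0}^r(\lie')^j\cP$. The identity $v\circ b=2bv+[v,b]$ and Steps 1 and 3 show that $\cJ\subseteq\cU_1$, and hence $\cJ^2=\cJ+\cD\subseteq\cU_1$. The same identity gives $\cJ^2=\cJ+[\cV,\cJ]\subseteq\cJ+\cJ\cV$. Therefore
\[
\cJ^3\subseteq\cJ^2+\cJ^2\cV\subseteq\cJ^2+\cD\cV\subseteq\cU_1 .
\]
For $r\ge2$, two applications of $\cJ^2=\cJ+\cD$ give $\cJ^{2r+1}\subseteq\cJ^{2r-1}+\cD\cJ^{2r-1}$, which lies in $\cU_r$ by induction.
\end{proof}

We now connect $\lie$ with isotonic regression. Given $x\in\R^n$, a word $w$ determines a sequence $x_w$, and we speak of the mean and the isotonic fit of $w$. Call a nonempty word \emph{flat} if its fit is constant. Equivalently, every prefix has mean at least that of the word, or again every suffix has mean at most that of the word. Here prefixes and suffixes are nonempty. The convex minorant gives the following standard facts. Every word factors uniquely into flat words with strictly increasing means, called its \emph{blocks}, and the fit on a block is its mean. The cut between $w'$ and $w''$ in a word $w'w''$ separates two blocks if and only if
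\begin{equation}\label{eq-cut}
\text{every suffix of $w'$ has smaller mean than every prefix of $w''$.}
\end{equation}

Let $\bar x_S$ be the mean of $(x_i)_{i\in S}$. For disjoint nonempty $A$ and $B$, call the hyperplane $\{\bar x_A=\bar x_B\}$ a \emph{wall}. Different pairs $\{A,B\}$ give different walls, as the signs of the normal vector show. A point on no wall is \emph{generic}.

\begin{lemma}\label{lem-wall}
Let $A,B,R\subseteq[n]$ be disjoint, with $A$ and $B$ nonempty. Suppose that $\bar x^0_A=\bar x^0_B=c$, that $x^0$ lies on no other wall, and that $x^0_i>c$ for all $i\in R$. As $x$ crosses the wall near $x^0$, a word with support $A\cup B\cup R$ changes its blocks if and only if it has the form $uvw$, where $u$ and $v$ are flat at $x^0$ and have supports $A$ and $B$ in some order. The only change is that $u$ and $v$ are two blocks on the side where $u$ has the smaller mean, and $uv$ is one block on the other side.
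\end{lemma}

\begin{proof}
The only comparison in \eqref{eq-cut} that can change is the one between $A$ and $B$. A cut that changes status therefore lies between $u$ and $v$ in a word $w'uvw$, where $u$ and $v$ have these supports. Since \eqref{eq-cut} holds on one side of the wall, at $x^0$ all suffixes of $w'u$ have mean at most $c$ and all prefixes of $vw$ have mean at least $c$. Thus $u$ and $v$ are flat. Also $w'$ is empty, because its letters would have values above $c$.

Conversely, let $u$ and $v$ be flat at $x^0$. They stay flat nearby, and the blocks of $w$ do not change and have means above those of $u$ and $v$. If $u$ has larger mean than $v$, then $uv$ is flat by the prefix and suffix criteria. Uniqueness of the factorization gives the stated blocks on both sides.
\end{proof}

For $S\ne\emptyset$, let $f_S(x)\in\cA$ be the sum of the flat words with support $S$. Then $f_S(x)^2=0$, so for generic $x$ the factorization into blocks reads
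\begin{equation}\label{eq-factor}
\Omega:=\sum_{S\subseteq[n]}p_S=\prod_{S\ne\emptyset}\bigl(1+f_S(x)\bigr)=\prod_{S\ne\emptyset}\exp f_S(x).
\end{equation}
The factors are arranged by increasing $\bar x_S$. Ties occur only between overlapping sets and do not affect the product. Elements of $\cA$ without constant term form a nilpotent algebra, so the exponential, logarithmic and Baker--Campbell--Hausdorff (BCH) series below are finite. The next lemma is a version for words of the spanning property of Dynkin elements \cite{am,lno}, and we give a direct proof.

\begin{lemma}\label{lem-span}
The elements $f_S(x)$, with $S\neq\emptyset$ and $x$ generic, span $\lie$.
\end{lemma}

\begin{proof}
Let $x'$ and $x''$ be generic and let $A,B$ be disjoint and nonempty. The element $f_A$ depends only on the coordinates in $A$, and is unchanged when a constant is added to them. Translating $x'$ on $A$ and $x''$ on $B$, and perturbing within the wall, we obtain a point $x^0$ that lies on the wall of $\{A,B\}$ alone and has $f_A(x^0)=f_A(x')$ and $f_B(x^0)=f_B(x'')$. By Lemma~\ref{lem-wall} with $R=\emptyset$, the values of $f_{A\cup B}$ on the two sides differ by $\pm[f_A(x'),f_B(x'')]$. Hence the span in question is a Lie algebra.

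Since $\Omega=(1-\sum_i\xi_i)^{-1}$, we have $\log\Omega=\sum_{S\ne\emptyset}p_S/|S|$. By \eqref{eq-factor} and BCH, $p_S/|S|-f_S(x)$ is a linear combination of iterated brackets of the $f_{S'}(x)$ with $S'\subsetneq S$. So every $p_S$ with $S\ne\emptyset$ lies in the span, and by induction on $|S|$ every $f_S(x)$ lies in $\lie$.
\end{proof}

\begin{theorem}\label{thm-main}
For a shuffle $\nu$ and an integer $r\ge1$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\nu$ is $(2r+1)$-balanced.
\item[(b)] For every $x\in\R^n$ and every $h:\R\to\R$, the first $r$ moments of $\sum_{k=1}^nh(\Delta_k(x_\pi))$ are the same under $\nu$ as under $\nu_0$.
\item[(c)] $\EE_\nu L(x_\pi)^r=\EE_{\nu_0}L(x_\pi)^r$ for every $x\in\R^n$.
\item[(d)] $\EE_\nu L(x_\pi)^r-\EE_{\nu_0}L(x_\pi)^r$ is a polynomial in $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (c), and (c) implies (d).

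Assume (a). For fixed $x$ only finitely many values of $h$ matter, so we may take $h$ continuous. By continuity of $\Delta$ we may then take $x$ generic. Put $\phi_S=|S|h(\bar x_S)$ and $\Phi(w)=\sum_kh(\Delta_k(x_w))$. Since $\Phi(w)$ is the sum of $\phi_S$ over the supports of the blocks of $w$, the argument for \eqref{eq-factor} gives
\[
\sum_we^{t\Phi(w)}\,w=\prod_{S\ne\emptyset}\exp\bigl(e^{t\phi_S}f_S(x)\bigr)=\exp(g(t))\,\Omega .
\]
By Lemma~\ref{lem-span} and BCH, $g(t)$ is a smooth curve in $\lie$ with $g(0)=0$. Differentiating $j\le r$ times at zero and using $\lie\subseteq\cJ^2$ and $\Omega\in\cJ$, we obtain
\[
\sum_w\Phi(w)^j\,w\in(\lie+\lie^2+\dots+\lie^j)\,\Omega\subseteq\cJ^{2r+1}.
\]
Now \eqref{eq-balanced} gives (b).

To show that (d) implies (a), we first prove a claim. Let $\lambda$ be a linear functional on $\cA$, let $T\subseteq[n]$ and $s\ge1$, and suppose that $\sum_{\supp w=T}\lambda(w)L(x_w)^s$ is a polynomial in $x$. Then for every $g\in\lie'$ that is homogeneous with support $C\subseteq T$,
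\begin{equation}\label{eq-claim}
\sum_{\supp w=T\setminus C}\lambda(gw)\,L(y_w)^i=0\qquad\text{for all }y\in\R^n\text{ and }0\le i<s .
\end{equation}
Here $L$ is zero on the empty sequence and $0^0=1$.

By Lemma~\ref{lem-span} it suffices to treat $g=[f_A(x'),f_B(x'')]$, where $C$ is the disjoint union of $A$ and $B$. Put $R=T\setminus C$. Choose any $c<\min_iy_i$. Form the point that equals $y$ outside $C$, and on $A$ and $B$ equals the translates of $x'$ and $x''$ with mean $c$. Arbitrarily close to it there are points $x^0$ as in Lemma~\ref{lem-wall}, with $[f_A(x^0),f_B(x^0)]=g$.

The value of $L$ on a word is the sum of $|S|\bar x_S^2$ over the supports $S$ of its blocks. For $\supp w=R$, the function $|C|\bar x_C^2+L(x_w)$ therefore agrees near $x^0$ with a polynomial $q_w(x)$. Splitting the block $C$ into $A$ and $B$ adds
\[
d(x)=\frac{|A||B|}{|C|}(\bar x_A-\bar x_B)^2 .
\]
The sum in the hypothesis is given by the same polynomial on both sides of the wall. Lemma~\ref{lem-wall} thus yields the polynomial identity
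\[
\sum_{\supp w=R}\lambda(gw)\bigl\{(q_w+d)^s-q_w^s\bigr\}=0 .
\]
Divide by $d$, evaluate at $x^0$, and let $x^0$ tend to the point formed above. This gives
\[
\sum_{\supp w=R}\lambda(gw)\bigl(|C|c^2+L(y_w)\bigr)^{s-1}=0
\]
for all sufficiently negative $c$. Comparing coefficients of powers of $c$ proves \eqref{eq-claim}.

Now assume (d), put $\lambda=\nu-\nu_0$, and let $g_1,\dots,g_j\in\lie'$ be homogeneous with disjoint supports, where $1\le j\le r$. Apply the claim to $\lambda$ with $s=r$, then to $w\mapsto\lambda(g_1w)$ with $s=r-1$, and so on. Each conclusion supplies the next hypothesis. After $j$ steps, the case $i=0$ gives $\lambda(g_1\cdots g_jp_R)=0$, where $R$ is the set of unused indices. Hence $\lambda$ vanishes on $(\lie')^j\cP$ for $1\le j\le r$. It vanishes on $\cP$ because $\nu$ and $\nu_0$ both have mass one. Lemma~\ref{lem-jordan} and \eqref{eq-balanced} give (a).
\end{proof}

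\section{Consequences for Isotonic Regression}\label{sec-cons}

Theorem~\ref{thm-main} tests a shuffle against all fixed error vectors. Our first corollary shows that, for the risk, independent standardized errors are an equally strong test.

\begin{corollary}\label{cor-risk}
Let $\pi\sim\nu$, and consider random vectors $W$ that are independent of $\pi$ and have standardized coordinates. If $\nu$ is $3$-balanced, then every such $W$ satisfies
\[
\delta_n(W_\pi)=\rho n+(1-\rho)H_n,
\]
where $\rho$ is the average pairwise correlation of $W$. Conversely, if $\delta_n(W_\pi)=H_n$ whenever the coordinates of $W$ are also independent and finitely supported, then $\nu$ is $3$-balanced.
\end{corollary}

\begin{proof}
For the first assertion, condition on $W$, replace $\nu$ by $\nu_0$ using Theorem~\ref{thm-main}, and apply \eqref{eq-risk}.

For the converse, put $\Gamma(x)=\EE_\nu L(x_\pi)-\EE_{\nu_0}L(x_\pi)$. This function is positively homogeneous of degree two, and continuously differentiable since $\nabla L=2\Delta$. It is invariant under $x\mapsto x+c\mathbf 1$, since $L(z+c\mathbf1)=L(z)+2c\sum_iz_i+nc^2$. By hypothesis and \eqref{eq-risk}, $\EE\Gamma(W)=0$ for the vectors $W$ in question. By Theorem~\ref{thm-main} it suffices to show that $\Gamma$ is a polynomial.

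We first remove the constraint on the variances. Let $U$ have independent, centered, finitely supported coordinates with variances $s_i\le1$. Independently for each $i$, with probability $t$ replace $U_i$ by $\pm\sqrt{(1-(1-t)s_i)/t}$, using a fair sign. The resulting coordinates are standardized. Outcomes with two or more replacements contribute $O(t)$ to the expectation of $\Gamma$, so letting $t\downarrow0$ gives
\[
\EE\Gamma(U)+\sum_i(1-s_i)c_i=0,\qquad c_i:=\tfrac12\bigl(\Gamma(e_i)+\Gamma(-e_i)\bigr),
\]
where $e_i$ is the $i^{\text{th}}$ unit vector. The case $U=0$ shows that $\sum_ic_i=0$. Hence $\Gamma_0(x)=\Gamma(x)-\sum_ic_ix_i^2$ satisfies $\EE\Gamma_0(U)=0$. By homogeneity this holds for arbitrary variances.

Fix $x\in(0,\infty)^n$ and put $t_i=t^{n+i}$. Let $U_i$ equal $x_i$ with probability $1/(1+t_i)$, and $-x_i/t_i$ otherwise. Then
\[
\Gamma_0(x)=-\sum_{S\ne\emptyset}\Gamma_0(x^S)\prod_{i\in S}t_i,
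\]
where $x^S$ has coordinates $-x_i/t_i$ on $S$ and $x_i$ elsewhere. As $t\downarrow0$, the terms with $|S|\ge3$ are $O(t^3)$. By homogeneity and first-order expansion at $-x_ie_i$, the terms with $S=\{i\}$ and with $S=\{j,i\}$, $j<i$, are respectively
\[
\frac{x_i^2}{t_i}\Gamma_0(-e_i)+\sum_{k\ne i}x_ix_k\,\partial_k\Gamma_0(-e_i)+o(1),
\qquad
\frac{t_jx_i^2}{t_i}\Gamma_0(-e_i)-x_ix_j\,\partial_j\Gamma_0(-e_i)+o(1).
\]
So on $(0,\infty)^n$ the function $\Gamma_0$ is a pointwise limit of quadratic forms, and is therefore a quadratic form. The same is then true of $\Gamma$, and invariance under translation by $c\mathbf1$ extends this to $\R^n$.
\end{proof}

For $n\le3$ only $\nu_0$ is $3$-balanced. For $n=4$, the two leaf orders of a forest of three trees differ by a swap of adjacent entries, and the $3$-balanced shuffles are exactly $(1+t\sgn\pi)/24$ with $|t|\le1$. The next result extends this example. Related alternating sums over arrangements with positive partial sums appear in \cite{emr}. For a subgroup $G$ of $\Sn$, call $Z$ \emph{$G$-invariant} if $Z_\gamma\ed Z$ for all $\gamma\in G$. Let $\An$ be the alternating group.

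\begin{corollary}\label{cor-groups}
If $n\ge4$, formula \eqref{eq-risk} holds for every $\An$-invariant $Z$ with standardized coordinates. Conversely, suppose that $\delta_n(Z)=H_n$ for every $G$-invariant $Z$ with mean zero and identity covariance. Then either $G=\Sn$, or $n\ge4$ and $G=\An$.
\end{corollary}

\begin{proof}
A forest of fewer than $n$ trees has two sibling leaves. Swapping them is a sign-reversing involution of its leaf orders. The uniform law on $\An$ is therefore $(n-1)$-balanced. If $Z$ is $\An$-invariant, then $Z\ed Z_\pi$ for an independent $\pi$ with this law, and Corollary~\ref{cor-risk} applies.

For the converse, let $\pi$ be uniform on $G$. If $W$ has independent standardized coordinates, then $W_\pi$ is $G$-invariant with mean zero and identity covariance. So the law of $\pi$ is $3$-balanced, which settles $n\le3$.

Let $n\ge4$. For a forest $F$ of three trees, balance gives $[\Sn:G]\,|G\cap\cO(F)|=2^{n-3}$. The index of $G$ is thus a power of two, so $G$ contains a Sylow $3$-subgroup of $\Sn$, and hence a $3$-cycle. Since $\xi_i\xi_jp_{[n]\setminus\{i,j\}}\in\cJ^3$, the pair $(\pi(1),\pi(2))$ is uniform on pairs of distinct indices. So $G$ is doubly transitive, and in particular primitive. A primitive subgroup of $\Sn$ that contains a $3$-cycle contains $\An$ \cite[Theorem 3.3A]{dm}.
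\end{proof}

\begin{remark}
By Theorem~\ref{thm-main}, a uniform even permutation reproduces the first $\lfloor n/2\rfloor-1$ moments of $\|\Delta(x_\pi)\|_p^p$ under $\nu_0$, for all $x$ and all $p>0$. No non-uniform shuffle does better. Agreement of the moment of order $\lfloor n/2\rfloor$ of $L(x_\pi)$ for all $x$ already forces $\nu=\nu_0$, since $2\lfloor n/2\rfloor+1\ge n$.
\end{remark}

Groups can thus save only a factor of two. General shuffles can save an unbounded factor, but no more than an exponential one.

\begin{corollary}\label{cor-size}
If $\nu$ is $(2r+1)$-balanced, where $1\le r\le n/2$, then
\begin{equation}\label{eq-atom}
\max_\pi\nu(\pi)\le\frac{2^{\lfloor n/2\rfloor-r}}{n!}.
\end{equation}
In particular, a $3$-balanced shuffle uses at least $n!/2^{\lfloor n/2\rfloor-1}$ permutations. On the other hand, with $\ell=\lfloor\log_2((n+2)/3)\rfloor$, there is a $3$-balanced shuffle that is uniform on a set of size $n!/2^\ell<6\,n!/(n+2)$.
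\end{corollary}

\begin{proof}
The identity
\[
2(abc+cba)=a\circ(b\circ c)+c\circ(a\circ b)-b\circ(a\circ c)
\]
shows that $abc+cba\in\cJ$ whenever $a,b,c\in\cJ$. Given a word of length $m$, start from its middle letter, or from $1$ if $m$ is even, and attach the remaining letters in symmetric pairs by this operation. The result is an element of $\cJ$ that is a sum of $2^{\lfloor m/2\rfloor}$ distinct words, one of which is the given word. Apply this to the last $n-2r$ letters of $\xi_{\pi(1)}\cdots\xi_{\pi(n)}$, and multiply on the left by the first $2r$ letters. The product lies in $\cJ^{2r+1}$, so \eqref{eq-balanced} and $\nu\ge0$ give \eqref{eq-atom}.

For the construction, put $n_j=3\cdot2^j-2$, so that $n_0=1$, $n_j=2n_{j-1}+2$ and $n_\ell\le n$. Let $\chi_j(\pi)$ be the sign of the order in which $1,\dots,n_j$ appear in $\pi$, and define
\[
\nu(\pi)=\frac1{n!}\prod_{j=1}^{\ell}\bigl(1+\chi_j(\pi)\bigr).
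\]
We show that every nonempty product $\chi$ of distinct $\chi_j$ sums to zero over $\cO(F)$ when $F$ has at most three trees. This gives $\nu=\nu_0$ on $\cJ^3$. As $p_{[n]}\in\cJ$, it also shows that $\nu$ has mass one, and so $\nu$ is uniform on $n!/2^\ell$ permutations.

Let $j$ be the largest index occurring in $\chi$. Delete the leaves with labels above $n_j$, discard empty subtrees and suppress nodes with one child. Each leaf order of the resulting forest arises equally often, so we may assume $n=n_j$. Call the labels up to $n_{j-1}$ \emph{old} and the other $n_{j-1}+2$ labels \emph{new}. Suppose that some node has two subtrees with odd numbers of leaves, one of which has only new labels. Swapping these subtrees reverses $\chi_j$ and preserves the order of the old labels. It therefore reverses $\chi$, and the sum is zero.

It remains to show that such a node exists, so suppose it does not. Then no two new leaves are siblings, and a subtree with only new labels is a single leaf. Define the \emph{excess} of a subtree as its number of old leaves minus its number of new leaves. We claim that a subtree containing an old leaf has excess at least one. This is clear for a single leaf, and follows by induction if both children contain old leaves. Otherwise one child is a new leaf, and the other must have an even number of leaves. The excess of the latter is even and, by induction, positive, which proves the claim. Since $F$ has at most three trees and some tree contains an old leaf, the total excess is at least $-1$. But the total excess is $-2$, a contradiction.
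\end{proof}

For comparison, the loss of a linear estimator is a polynomial of degree at most two in the errors. Its risk under uniform shuffling is therefore reproduced by any doubly transitive group, such as the $n(n-1)$ affine maps modulo a prime $n$. Formula \eqref{eq-risk} also involves only second moments, yet by \eqref{eq-atom} it requires a shuffle of entropy at least $\log_2n!-n/2$ bits.

The two bounds on the number of permutations in Corollary~\ref{cor-size} coincide for $n\le5$, and their logarithms are asymptotically equal. We have not determined the order of the largest possible saving in entropy, which lies between $\log_2n-O(1)$ and $n/2$ bits. It would be interesting to know whether some constant $C$ gives $\max_\pi\nu(\pi)\le n^C/n!$ for all $n$ and all $3$-balanced shuffles.

\end{document}
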